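# How Much Fairness Overfitting Does Accuracy Force? A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds certify that fairness measured on training data carries over to test data. We determine how small these bounds, and the gap they control, can be for an algorithm that actually learns. Consider $2^d$ classifiers that include the Bayes classifier, $n$ samples, a minority group of mass $p$, and a target excess risk $\varepsilon$ with $\sqrt{d/n}\lesssim\varepsilon\lesssim p$. For the hardest such class, the minimax train–test gap is $\Theta(d/(n\varepsilon))$ for equalized odds, but only
$$\Theta\Big(\frac{d}{np\,\log(n\varepsilon^2/(dp))}\Big)$$
for demographic parity. The label-free mutual information bound of Laakom et al. (2025) has minimax value $\Theta(d/(np\sqrt\varepsilon))$. For balanced groups and optimal accuracy, their demographic parity bound can thus be improved from $(d/n)^{3/4}$ to $d/n$ and no further, while their equalized odds bound is optimal at $(d/n)^{1/2}$. The fast rate needs no margin condition and extends, up to a logarithm, to VC classes.

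## 1. Introduction

The fairness of a classifier is often assessed on the data used to train it. Laakom et al. (2025) call the resulting discrepancy *fairness overfitting* and bound it by mutual information (MI) and conditional mutual information (CMI). They note an unusual feature of their MI bound for demographic parity (DP): it charges only for information about features and sensitive attributes. Their bound for equalized odds (EO) charges for the labels too.

**What is gained by leaving out the labels?** A learner that ignores its data has no gap and uses no information, so the question must be asked of accurate learners. The table gives the answer. Each entry is the least worst-case value that an $\varepsilon$-accurate learner can achieve, up to universal constants, on the hardest class of size $2^d$.

| Quantity | Minimax value | At $p=\frac12$, $\varepsilon\asymp\sqrt{d/n}$ |
|---|---|---|
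| EO gap | $d/(n\varepsilon)$ | $(d/n)^{1/2}$ |
| Label-free MI bound on the DP gap | $d/(np\sqrt\varepsilon)$ | $(d/n)^{3/4}$ |
| DP gap | $d\big/\big(np\log\frac{n\varepsilon^2}{dp}\big)$ | $d/n$ |

The fast rate has a simple cause. Where labels are noisy, the two possible labels of a training point push the learner in opposite directions and nearly cancel. Where labels are informative, an accurate learner has already decided, and one more point hardly moves it. EO conditions on the label and loses this cancellation.

Earlier guarantees are slower. Uniform convergence gives roughly $\sqrt{d/(np)}$ (Woodworth et al., 2017; Agarwal et al., 2018). The exponential mechanism (McSherry & Talwar, 2007), combined with the stability results of Kulynych et al. (2022), gives $d/(n\varepsilon)$ for subgroup averages. We know of no earlier lower bound on the fairness gap that covers all accurate learners for a class. Appendix A discusses other related work.

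This paper makes three contributions.

- We determine the minimax DP and EO gaps, including the logarithm and the dependence on group imbalance (Theorems 1, 2 and 4).
- We show that learning requires $\Theta(d^2/(n\varepsilon))$ nats of label-free information. Hence no accurate learner and no subset size makes the MI bound reach the DP rate for balanced groups (Theorem 3).
- We extend the fast rate to VC classes, and show that it fails if the class may miss the Bayes classifier (Section 6).

**Notations:** Logarithms are natural, and $c,C$ denote positive universal constants that may change between lines. For probability measures, $\|P-Q\|_1$ is twice the total variation distance, so Pinsker's inequality reads $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.

## 2. Fairness Generalization Error of Accurate Learners

### 2.1. Problem Formulation

A data point is $Z=(V,Y)$, where $V=(X,T)$ consists of features and a sensitive attribute $T\in\{0,1\}$, and $Y\in\{\pm1\}$. Let $p_t=P(T=t)$, with $p_1=p\le1/2$, and let $\eta(v)=\mathbb E[Y\mid V=v]$. The sample $S=(Z_1,\dots,Z_n)$ is i.i.d., $V^n$ is its label-free part, $S^{-i}$ omits $Z_i$, and $S'$ is an independent copy.

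A hypothesis $w:\mathcal X\to[-1,1]$ has score $f(w,x)=(1+w(x))/2$ and risk $\mathbb E[1-Yw(X)]/2$. A *stratum* $s$ is a value of $T$ for DP and a value of $(T,Y)$ for EO. It contains $n_s$ sample points. We use the losses of Laakom et al.:
$$\hat\mu_s(w,S)=\frac{\sum_{i\in s}f(w,X_i)}{n_s+2},\qquad \ell_{\rm DP}=|\hat\mu_0-\hat\mu_1|,\qquad \ell_{\rm EO}=\sum_y|\hat\mu_{0,y}-\hat\mu_{1,y}|.\tag{1}$$
For an output $W$, the *gap* is $\mathrm{gen}=\mathbb E[\ell(W,S')-\ell(W,S)]$. We also write $\mu_s(w)=\mathbb E[f(w,X)\mid s]$.

For a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, let $\mathcal P(\mathcal H)$ consist of the distributions with $P(T=1)=p$ for which some $h^*\in\mathcal H$ is Bayes optimal, that is, $h^*(X)\eta(V)=|\eta(V)|$ almost surely. No lower bound on $|\eta|$ is assumed.

**Definition 1.** A *learner* for $\mathcal H$ is a randomized map from $S$ to a hypothesis $W$ in the convex hull of $\mathcal H$. It may know $n,d,p,\varepsilon$. It is *$\varepsilon$-accurate* if its expected excess risk is at most $\varepsilon$ for every $P\in\mathcal P(\mathcal H)$.

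Except in Theorem 5, we assume the following for a sufficiently small universal $c_0>0$:
$$6\sqrt{d/n}\le\varepsilon\le c_0p,\qquad\text{and we set}\qquad\Lambda=\log\frac{n\varepsilon^2}{dp}.\tag{2}$$
The lower limit is the order of the optimal excess risk. The upper limit prevents the learner from disregarding the minority. Condition (2) implies $4\le\Lambda\le\log(np)$ and $np\ge c_0^{-2}$.

### 2.2. Key Challenges

- **Cancellation.** The gap is signed, so a learner could offset overfitting in one region against another. A lower bound must force a common direction.
- **No margin condition.** Many classifiers can be nearly optimal while disagreeing on a large set. Localization around $h^*$ therefore does not give the fast rate.
- **Random denominators.** The output may depend on the counts $n_s$. For small $d$, even an error of order $1/(np)$ would exceed the rate we seek.

## 3. General Methodology

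We first reduce the gap to the influence of single points. Let $O_i=V_i$ for DP and $O_i=Z_i$ for EO.

**Lemma 1.** *For each $i$, let $\mathcal G_i$ be a function of $S$ and the learner's randomness that determines $O_1,\dots,O_{i-1}$ and is independent of $O_i$. Let $k_i$ count the points among $O_1,\dots,O_{i-1},O'_{i+1},\dots,O'_n$ in the stratum of $O_i$. Then*
$$|\mathrm{gen}|\le\sum_i\mathbb E\,\frac{\|P_{W|O_i,\mathcal G_i}-P_{W|\mathcal G_i}\|_1}{k_i+3}.\tag{3}$$
*For DP, let $\rho^i$ be any distribution determined by $\mathcal G_i$, and put $D_i=\|P_{W|V_i,\mathcal G_i}-\rho^i\|_1$. Then*
$$|\mathrm{gen}_{\rm DP}|\le\frac6n\sum_i\mathbb E\frac{D_i}{p_{T_i}}+\frac{C}{(np)^2}.\tag{4}$$

Our learners use one inverse temperature per group. For $\tau=(\tau_0,\tau_1)\in[0,\frac12]^2$, the Gibbs distribution on a finite class is
$$\rho_{S,\tau}(h)\propto\prod_i\big(1+\tau_{T_i}Y_ih(X_i)\big).\tag{5}$$
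The next lemma shows that, once a point's label is averaged out, its influence is controlled by the excess risk at that point.

**Lemma 2.** *Let $\rho$ be a distribution on $\mathcal H$, let $\tau\in[0,\frac12]$, and let $v=(x,t)$. Put*
$$a=\sum_h\rho(h)h(x),\qquad\rho_y(h)=\rho(h)\frac{1+\tau yh(x)}{1+\tau ya},\qquad\bar\rho=\mathbb E[\rho_Y\mid V=v].$$
*Then $\|\rho_y-\rho\|_1\le2\tau$ and $\mathrm{KL}(\rho_y\|\rho)\le4\tau^2$. If $e=|\eta(v)|(1-h^*(x)a)/2$ is the excess risk of $\rho$ at $v$, then*
$$\|\bar\rho-\rho\|_1\le6\tau e+\tau^2,\qquad\mathrm{KL}(\bar\rho\|\rho)\le2\tau\|\bar\rho-\rho\|_1.\tag{6}$$

Let $\mathcal E_t^k(\tau)$ be the contribution of group $t$ to the expected excess risk of (5) trained on $k$ points, so that $\mathcal E^k_0+\mathcal E^k_1$ is the whole excess risk. It cannot be large at all temperatures at once.

**Lemma 3.** *Let $P\in\mathcal P(\mathcal H)$. Along any piecewise smooth, coordinatewise nondecreasing path in $[0,\frac12]^2$ ending at $\bar\tau$,*
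$$\sum_t\int\mathcal E_t^k\,d\tau_t\le\frac{\log|\mathcal H|}{2(k+1)}+\frac12\sum_tp_t\bar\tau_t^2.\tag{7}$$

Appendix B proves these lemmas. We use two learners, each of which draws $\tau$ independently of $S$ and then draws $W\sim\rho_{S,\tau}$.

- The **uniform learner** takes $\tau_0=\tau_1$ uniform on $[0,\theta]$, where $\theta=d/(n\varepsilon)$.
- The **log-uniform learner** takes $\tau_t=2\theta e^{UL_t}$. Here $U$ is uniform on $[0,1]$, $\bar\tau_t=\sqrt{d/(np_t)}$ and $L_t=\log(\bar\tau_t/(2\theta))$.

All our lower bounds use one class. Let $\mathcal X=\{\oplus,\ominus\}\cup([d]\times\{\pm1\})$, and for $g\in[-1,1]^d$ define
$$w_g(\oplus)=1,\qquad w_g(\ominus)=-1,\qquad w_g(j,r)=rg_j.$$
The class is $\mathcal H_d=\{w_g:g\in\{\pm1\}^d\}$. A learner for it outputs $w_g$ for a random $g\in[-1,1]^d$.

## 4. Demographic Parity

Proofs for this section are in Appendix C.

### 4.1. The Minimax Gap

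**Theorem 1 (DP lower bound).** *For every $\varepsilon$-accurate learner for $\mathcal H_d$, some $P\in\mathcal P(\mathcal H_d)$ has*
$$\mathrm{gen}_{\rm DP}\ge\frac{c\,d}{np\Lambda}.$$

**Theorem 2 (DP upper bound).** *For every class with $|\mathcal H|\le2^d$, the log-uniform learner is $\varepsilon$-accurate, and for every $P\in\mathcal P(\mathcal H)$,*
$$|\mathrm{gen}_{\rm DP}|\le\frac{C\,d}{np\Lambda}.$$

The lower bound moves mass from $(j,-1)$ to $(j,+1)$ on a logarithmic scale, and reverses the label bias halfway, where both points are too rare for this to be detected. An accurate learner must reverse its prediction somewhere else along the path. The gap measures the rate at which it does so.

**Remark 1.** The gap in Theorem 1 has the harmful sign: the model looks fairer in training than it is. The proof uses accuracy only on distributions where $|\mu_0(h^*)-\mu_1(h^*)|<10^{-9}$. It therefore also covers fairness-aware learners that compete only with classifiers meeting this tolerance.

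**Remark 2.** Theorem 2 does not rely on cancellation between training runs. Its proof uses only the one-point increments of the loss, so it also applies to $|\hat\mu_0-\hat\mu_1-\mu_0(w)+\mu_1(w)|$. On a fresh sample this loss has mean $O((np)^{-1/2})$. Hence
$$\mathbb E\,\Big|\ell_{\rm DP}(W,S)-|\mu_0(W)-\mu_1(W)|\Big|\le\frac C{\sqrt{np}}+\frac{Cd}{np\Lambda}.$$

### 4.2. Limits of Mutual Information-based Bounds

For $J\subseteq[n]$, let $\beta_J=\sum_t1/(n_t^J+2)$, where $n_t^J$ counts group $t$ within $J$. The right side of Theorem 1 of Laakom et al. is
$$B_m=\binom nm^{-1}\sum_{|J|=m}\sqrt{\tfrac m2\,\mathbb E[\beta_J^2]\,I(W;V_J)},\qquad2\le m\le n.$$

**Theorem 3 (Label-free information).**

*(a) For every $\varepsilon$-accurate learner for $\mathcal H_d$, some $P\in\mathcal P(\mathcal H_d)$ has*
$$\frac1n\sum_i\sqrt{I(W;V_i)}\ge\frac{c\,d}{n\sqrt\varepsilon}.$$
*For this $P$, $I(W;V^n)\ge cd^2/(n\varepsilon)$, and $B_m\ge c\min\{m,1/p\}\,d/(n\sqrt\varepsilon)$ for all $m$.*

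*(b) For every class with $|\mathcal H|\le2^d$, the uniform learner is $\varepsilon$-accurate. For every $P\in\mathcal P(\mathcal H)$ it satisfies*
$$I(W;V^n)\le\frac{14d^2}{n\varepsilon},\qquad B_n\le\frac{Cd}{np\sqrt\varepsilon},\qquad|\mathrm{gen}_{\rm DP}|\le\frac{Cd}{np}.$$

Thus the best guarantee obtainable from $B_n$ exceeds the best possible guarantee by a factor of order exactly $\Lambda/\sqrt\varepsilon$.

**Remark 3.** The proofs of Laakom et al. pass from a variance bound to a bound on the moment generating function, which Hoeffding's lemma does not justify. We do not rely on them. Appendix B.1 verifies their MI bounds for DP and EO at $m=n$. For their other bounds we only evaluate the stated expressions.

### 4.3. Limits of Conditional Mutual Information-based Bounds

Let $\tilde Z$ consist of $n$ pairs $(Z_i^0,Z_i^1)$ of i.i.d. points, and let a fair bit $R_i$ select the training point of pair $i$. Let $F_i$ be the two predictions on that pair. Write $I_{\tilde Z}$ for information given the value of $\tilde Z$, and $\beta'_J$ for $\beta_J$ computed on the unselected points. The right side of Theorem 3 of Laakom et al. is
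$$B_m^{\rm CMI}=\binom nm^{-1}\sum_{|J|=m}\mathbb E\sqrt{\tfrac m2\,\mathbb E_R[(\beta_J+\beta_J')^2]\,I_{\tilde Z}(F_J;R_J)}.$$
The right side of their Theorem 2 is at least as large. Since $\tilde Z$ contains the labels, both lose the label-free gain. A standard fingerprinting argument shows this.

**Proposition 1.** *For every $\varepsilon$-accurate learner for $\mathcal H_d$, some $P\in\mathcal P(\mathcal H_d)$ has $B_m^{\rm CMI}\ge cd/(n\varepsilon)$ for all $m$.*

**Remark 4.** Their loss-difference bound (their Theorem 5) involves information about a single bit. At $m=n$ and $p=\frac12$ it is therefore $O(n^{-1/2})$ for every learner. With $\varepsilon=c_0/2$ and $d=\lfloor n\varepsilon^2/36\rfloor$, Theorem 1 forces a constant gap. That expression thus does not bound $|\mathrm{gen}_{\rm DP}|$ in general.

## 5. Equalized Odds

**Theorem 4 (EO rate).**

*(a) For every $\varepsilon$-accurate learner for $\mathcal H_d$, there is $P\in\mathcal P(\mathcal H_d)$, with all four strata of mass at least $p/3$, such that $\mathrm{gen}_{\rm EO}\ge cd/(n\varepsilon)$.*

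*(b) For every class with $|\mathcal H|\le2^d$ and every distribution, the uniform learner has $|\mathrm{gen}_{\rm EO}|\le16d/(n\varepsilon)$.*

The proof is in Appendix D.

**Remark 5.** At $m=n$, Theorem 6 of Laakom et al. bounds the EO gap by $\sqrt{2n\,\mathbb E[\max_s(n_s+2)^{-2}]\,I(W;S)}$. If all strata have mass at least $p/3$, this is at most $Cd/(np\varepsilon)$ for the uniform learner (Appendix D). Their bound is therefore minimax optimal for constant $p$. Within (2), the minimax EO gap does not depend on $p$ at all.

## 6. Extensions

The fast DP rate holds beyond finite classes, but it does need the Bayes classifier to belong to the class. Appendix E proves both claims.

**Theorem 5 (VC classes).** *Let $\mathcal H$ be countable with VC dimension at most $d$, where $1\le d\le n$, and put $d_n=d\log(en/d)$. If $C\sqrt{d_n/n}\le\varepsilon\le1$, then some $\varepsilon$-accurate learner that does not use $T$ satisfies $|\mathrm{gen}_{\rm DP}|\le Cd_n/(np)$ for all $P\in\mathcal P(\mathcal H)$.*

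**Proposition 2 (Misspecification).** *Suppose a learner for $\mathcal H_d$ has expected risk within $\varepsilon$ of the best member of $\mathcal H_d$ for every distribution with $P(T=1)=p$. Then $\mathrm{gen}_{\rm DP}\ge cd/(n\varepsilon)$ for one such distribution.*

## 7. Conclusion & Future Work

Accuracy forces polynomially less overfitting of demographic parity than of equalized odds. Label-free mutual information captures only part of this difference, whichever learner is used.

Our lower bounds on the gap concern a worst-case class and outputs in its convex hull. Our learners need not be computationally efficient, and they do not enforce a fairness constraint. The rates for improper learners, and under a constraint that excludes the Bayes classifier, remain open.

## A. Extra Related Work

**Fairness Generalization:** Bastian et al. (2026) and Zamani et al. (2026) give PAC-Bayesian and information-theoretic upper bounds for fairness. Futami & Fujisawa (2026) give CMI bounds for non-decomposable criteria. Their telescoping between training and test samples is also the first step of Lemma 1. Zeng et al. (2024) study a different minimax quantity, the excess risk under a parity constraint. Nakkiran & Bansal (2020) observed that statistics of a classifier's predictions can generalize even when its error does not. Theorem 4(b) applies the principle of Kulynych et al. (2022) that stability controls every subgroup.

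**Information Lower Bounds:** Bassily et al. (2018) studied how much information learners must reveal. Livni (2023), Attias et al. (2024) and Yueksel (2026) show that accuracy forces information in convex optimization. These works do not separate features from labels. Our lower bounds build on fingerprinting (Bun et al., 2014) in its score-function form (Cai et al., 2023), of which Lemma 4 below is a routine instance. The new element in Theorem 1 is the logarithmic path with a hidden label reversal.

**Fast Rates:** Bousquet & Zhivotovskiy (2019) obtain fast excess-risk rates without margin conditions by allowing abstention. In our setting the excess risk stays slow while the DP gap is fast. Lemma 3 uses thermodynamic integration (see Gelman & Meng, 1998). The use of a fixed ordering of hypotheses in Theorem 5 comes from Steinke & Zakynthinou (2020).

## B. Proofs of the Lemmas in Section 3

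We use two standard binomial estimates. For $N\sim\mathrm{Bin}(n,q)$,
$$\mathbb E\frac1{N+1}\le\frac1{(n+1)q},\qquad\mathbb E\frac1{(N+2)^2}\le\mathbb E\frac1{(N+1)(N+2)}\le\frac1{(nq)^2}.\tag{8}$$

### B.1. Proof of Lemma 1

Adding a point of score $f$ to a stratum with $k$ points changes $\hat\mu_s$ by $(f-\hat\mu_s)/(k+3)$. Let $\delta_i(w,o)$ be the change in the loss of $w$ when $o$ is added to $(O_1,\dots,O_{i-1},O'_{i+1},\dots,O'_n)$. Then $|\delta_i(w,O_i)|\le1/(k_i+3)$ for every $w$, and telescoping gives
$$\mathrm{gen}=\sum_i\mathbb E[\delta_i(W,O_i')-\delta_i(W,O_i)].$$
Condition on $\mathcal G_i$ and $O'_{i+1},\dots,O'_n$, which fixes the function $\delta_i$. The pair $(O_i,W)$ has law $P_O(do)P_{W|O_i=o,\mathcal G_i}(dw)$, and $(O'_i,W)$ has law $P_O(do)P_{W|\mathcal G_i}(dw)$. Integrating over $w$ first proves (3).

For (4), the norm in (3) is at most $\min\{2,\,D_i+\mathbb E[D_i\mid\mathcal G_i]\}$. The variable $T_i$ is independent of $\mathcal G_i$, and $\mathbb E[1/p_{T_i}]=2$. So the event $k_i+3\ge np_{T_i}/2$ contributes to the $i$-th term at most
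$$\frac2n\Big(\mathbb E\frac{D_i}{p_{T_i}}+2\,\mathbb ED_i\Big)\le\frac6n\,\mathbb E\frac{D_i}{p_{T_i}}.$$
Given $T_i=t$, we have $k_i\sim\mathrm{Bin}(n-1,p_t)$. By Chernoff's bound, the complementary event has conditional probability at most $e^{-(n-1)p_t/8}$. Its contribution, summed over $i$, is at most $\frac23\sum_tnp_te^{-(n-1)p_t/8}\le C/(np)^2$. ∎

**The MI bounds at $m=n$.** Take $\mathcal G_i=(O_1,\dots,O_{i-1})$ in (3). Cauchy–Schwarz, Pinsker's inequality and the chain rule give
$$\mathrm{gen}^2\le2\,I(W;O_1,\dots,O_n)\;\mathbb E\sum_s\frac{n_s}{(n_s+2)^2}.$$
For DP, put $\beta=\beta_{[n]}\ge4/(n+4)$. The sum is at most $\beta-\beta^2\le n\beta^2/4$, so $|\mathrm{gen}_{\rm DP}|\le B_n$. For EO, the sum is at most $n\max_s(n_s+2)^{-2}$, which gives the bound quoted in Remark 5.

### B.2. Proof of Lemma 2

Both $\rho_y$ and $\bar\rho$ have the form $\rho(h)[1+\tau b\,(h(x)-a)]$, with
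$$b=\frac y{1+\tau ya}=\frac{y-\tau a}{1-\tau^2a^2}\qquad\text{and}\qquad b=\frac{\eta(v)-\tau a}{1-\tau^2a^2}$$
respectively. In both cases $|b|\le2$. Since $\mathbb E_\rho|h(x)-a|=\mathbb E_\rho(h(x)-a)^2=1-a^2$, the $\ell_1$ distance to $\rho$ is $\tau|b|(1-a^2)$, and $\mathrm{KL}\le\chi^2=\tau^2b^2(1-a^2)$. This proves all claims except the first inequality of (6). For that one, use $1-a^2\le2(1-h^*(x)a)$ to get
$$|b|(1-a^2)\le\tfrac43|\eta(v)|(1-a^2)+\tau\le\tfrac{16}3e+\tau.\qquad∎$$

### B.3. Proof of Lemma 3

Since $\mathcal E_t^k\ge0$, we may extend the path so that it starts at the origin. Define
$$\Phi(\tau)=\mathbb E\log\sum_{h\in\mathcal H}\prod_{i=1}^{k+1}\frac{1+\tau_{T_i}Y_ih(X_i)}{1+\tau_{T_i}Y_ih^*(X_i)}.$$
Then $\Phi(0)=\log|\mathcal H|$, and $\Phi\ge0$ because of the term $h=h^*$.

Write $(X,T,Y)$ for the last point, and let $a$ be the mean of $h(X)$ under the Gibbs distribution of the other $k$ points. By exchangeability,
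$$\partial_{\tau_t}\Phi=(k+1)\,\mathbb E\big[\mathbf 1\{T=t\}\big(\varphi(Ya)-\varphi(Yh^*(X))\big)\big],\qquad\varphi(z)=\frac z{1+\tau_tz}.$$
On $[-1,1]$ we have $z-2\tau_t\le\varphi(z)\le z$. Also $\mathbb E[\mathbf 1\{T=t\}Y(a-h^*(X))]=-2\mathcal E_t^k$. Hence $\partial_{\tau_t}\Phi\le2(k+1)(p_t\tau_t-\mathcal E_t^k)$, and integrating along the path gives (7). ∎

## C. Proofs of the Results in Section 4

### C.1. Tools for the Lower Bounds

Fix a stratum $s$ of mass $q$ with $nq\ge4$, and put $K=nq/(n_s+2)$ and $\zeta=2/\sqrt{nq}$. By (8) and Jensen's inequality, $\mathbb EK^2\le1$ and $\mathbb EK\ge nq/(nq+2)$. Therefore
$$\mathbb E(K-1)^2\le\zeta^2.\tag{9}$$
Let $N_x$ count the points of the stratum at $x$, and put $\xi_x=N_x-n_sP(x\mid s)$. If $P(\cdot\mid s)$ is given by normalizing weights, then $\xi_x$ is the derivative of the sample log-likelihood with respect to the log-weight of $x$.

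With $\Sigma=\sum_x\xi_xf(W,x)$, we have
$$\hat\mu_s(W,S)=\mu_s(W)+\frac K{nq}\big(\Sigma-2\mu_s(W)\big).$$
Consequently $\Gamma_s:=\mathbb E[\hat\mu_s(W,S')-\hat\mu_s(W,S)]$ satisfies
$$nq\,\Gamma_s=-\mathbb E[K\Sigma]+2\,\mathrm{Cov}(K,\mu_s(W)).$$
By (9), the last term is at least $-\zeta$. Since $\mathbb E[\xi_x\mid n_s]=0$, the parts of $f(w_g,x)$ that do not depend on $g$ contribute nothing. Thus
$$nq\,\Gamma_s\ge-\frac12\sum_j\mathbb E\big[Kg_j(\xi_{j,+}-\xi_{j,-})\big]-\zeta.\tag{10}$$
Moreover $\mathbb E\Sigma^2\le|\mathcal X|\sum_x\mathbb E\xi_x^2\le4dnq$, so $|\mathbb E[(K-1)\Sigma]|\le4\sqrt d$. This gives the cruder bound
$$nq\,\Gamma_s\ge-\frac12\sum_j\mathbb E\big[g_j(\xi_{j,+}-\xi_{j,-})\big]-5\sqrt d.\tag{11}$$

**Lemma 4.** *Let $(P_u)_{u\in[-1,1]^d}$ have probability mass functions that are continuously differentiable in $u$. Suppose that the excess risk of $w_g$ under $P_u$ is at least*
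$$\frac{32\varepsilon}d\sum_{j:\,|u_j|\ge1/8}\frac{1-\operatorname{sign}(u_j)g_j}2.$$
*If a learner has expected excess risk at most $\varepsilon$ under every $P_u$, then $\sum_j\partial_{u_j}\mathbb E_ug_j\ge d/2$ at some $u$ with nonzero coordinates.*

*Proof.* Draw the $u_j$ independently with density $1-|x|$, and let $\bar e(x)=\frac1{2d}\sum_j\mathbb E[1-\operatorname{sign}(x)g_j\mid u_j=x]\in[0,1]$. Accuracy gives $\int_{|x|\ge1/8}(1-|x|)\bar e\le1/32$. So the integral of $\bar e$ over $1/8\le|x|\le7/8$ is at most $1/4$, and $\int_{-1}^1\bar e\le3/4$. Integration by parts shows that the mean of $\sum_j\partial_{u_j}\mathbb E_ug_j$ is $d\int_{-1}^1(1-2\bar e)\ge d/2$. ∎

### C.2. Proof of Theorem 1

**The distributions.** Put
$$\gamma=\frac{300\varepsilon}p\le\frac12,\qquad L=2\Lambda+34\le11\Lambda,\qquad\omega=\frac1{2L-1},\qquad A=d\omega e^L\ge de^{\Lambda+17}.$$
Let $\zeta=2/\sqrt{np}$. Since $L\le11\log(np)$ and $np\ge c_0^{-2}$, we have $\zeta\le1/(16L)$ for small $c_0$.

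For $u\in[-L,L]^d$ and $\sigma\in\{\pm1\}^d$, define $P_{u,\sigma}$ as follows.

- Group 0 is concentrated on $\ominus$.
- In group 1, $\ominus$ has weight $A$ and $(j,r)$ has weight $e^{ru_j}$. The normalizer is $Q(u)=A+\sum_j2\cosh u_j$.
- The label at $\ominus$ is $-1$, and the label at $(j,r)$ has mean $\gamma r\sigma_j$.

The Bayes classifier is $w_\sigma$, so $P_{u,\sigma}\in\mathcal P(\mathcal H_d)$. Since $\hat\mu_0=0$, the DP loss equals $\hat\mu_1$. The score of $u_j$ is $\xi_{j,+}-\xi_{j,-}$, so (10) becomes
$$np\,\mathrm{gen}_{\rm DP}\ge-\frac12\sum_j\partial_{u_j}\mathbb E_{u,\sigma}[Kg_j]-\zeta.\tag{12}$$

Draw the $u_j$ independently from the density $\nu(x)=\omega\min\{1,(L-|x|)_+\}$, and set $\sigma_j=-\operatorname{sign}(u_j)$. The disparity of $w_\sigma$ is then $\sum_je^{-|u_j|}/Q(u)\le d/A<10^{-9}$, as claimed in Remark 1. Define
$$G_j(x)=\mathbb E[Kg_j\mid u_j=x],\qquad\bar e(x)=\frac1{2d}\sum_j\mathbb E[1-\sigma_jg_j\mid u_j=x],$$
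and let $\mathcal R=\{x:L-1<|x|<L\}$.

**The learner is mostly correct on $\mathcal R$.** For each $u$, accuracy says that
$$\sum_j2\cosh(u_j)\,\mathbb E_{u,\sigma}\frac{1-\sigma_jg_j}2\le\frac{\varepsilon\,Q(u)}{p\gamma}=\frac{Q(u)}{300}.$$
Average over $u$. We have $\mathbb EQ\le A+4d\omega\sinh L\le3A$, and $2d\,\nu(x)\cosh x\ge(A/3)(L-|x|)$ on $\mathcal R$. Hence $\int_{\mathcal R}(L-|x|)\bar e\le0.03$. Splitting at $L-|x|=1/8$ gives
$$\int_{\mathcal R}\bar e\le\tfrac14+8(0.03)\le\tfrac12.\tag{13}$$

**The reversal at zero is nearly invisible.** Fix the other coordinates and put $u_j=0$. The distributions with $\sigma_j=\pm1$ differ only in the labels on pair $j$, which has mass at most $2p/A$. The KL divergence between the two label laws is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By Pinsker's inequality, the two values of $\mathbb Eg_j$ differ by at most
$$\sqrt{12np\gamma^2/A}\le\sqrt{12\cdot300^2e^{-17}}\le\tfrac14.$$
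Together with (9), this gives
$$|G_j(0^+)-G_j(0^-)|\le\tfrac14+2\zeta.\tag{14}$$

**Integration along the path.** The function $G_j$ is smooth on each side of zero. Also $\nu'=-\omega\operatorname{sign}(x)$ on $\mathcal R$, and $\nu'=0$ elsewhere. Integrating by parts on each side,
$$-\int\nu\,G_j'=\omega\Big[G_j(0^+)-G_j(0^-)-\int_{\mathcal R}\operatorname{sign}(x)G_j(x)\,dx\Big].$$
By (9), $-\frac1d\sum_j\operatorname{sign}(x)G_j(x)\ge1-2\bar e(x)-\zeta$. The set $\mathcal R$ has length 2, so (13) and (14) yield
$$-\sum_j\int\nu\,G_j'\ge d\omega\big(2-1-\tfrac14-4\zeta\big)\ge\frac{d\omega}2.$$
By (12), the average of $np\,\mathrm{gen}_{\rm DP}$ over $u$ is at least $d\omega/4-\zeta\ge d/(16L)$. Some $u$ therefore has $\mathrm{gen}_{\rm DP}\ge d/(176\,np\Lambda)$. ∎

### C.3. Proof of Theorem 2

By (2), $\bar\tau_t\le1/2$. Also $L_t=\log(\kappa/\sqrt{p_t})$, where $\kappa=\frac\varepsilon2\sqrt{n/d}\ge3$. Thus $L_t\ge1$ and $L_1=\Lambda/2-\log2\ge\Lambda/4$. The function $x\log(\kappa/\sqrt x)$ increases on $(0,1]$, so $p_0L_0\ge pL_1$.

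Along the learner's path, $dU=d\tau_t/(L_t\tau_t)$. For $k\in\{n-1,n\}$, Lemma 3 gives $\sum_t\int\mathcal E_t^k\,d\tau_t\le3d/(2n)$. The expected excess risk is therefore
$$\sum_t\int\mathcal E_t^n\frac{d\tau_t}{L_t\tau_t}\le\frac{3d}{2n}\cdot\frac1{2\theta}\le\varepsilon.$$
Now take $\mathcal G_i=(S^{-i},\tau)$ and $\rho^i=\rho_{S^{-i},\tau}$. Then $P_{W|V_i,\mathcal G_i}$ is the distribution $\bar\rho$ of Lemma 2, at inverse temperature $\tau_{T_i}$. By (6),
$$\mathbb E\frac{D_i}{p_{T_i}}\le\sum_t\frac1{p_tL_t}\int\big(6\mathcal E_t^{n-1}+p_t\tau_t\big)\,d\tau_t\le\frac{10d}{npL_1}\le\frac{40d}{np\Lambda}.$$
Substitute this in (4). The remainder there is absorbed because $\Lambda\le np$. ∎

### C.4. Proof of Theorem 3

**(a)** Let $\lambda=4096\varepsilon/d$, so that $d\lambda\le1/2$. Define $P_u$ as follows.

- The point $(j,+1)$ has mass $\lambda u_j^2/2$ and label $\operatorname{sign}(u_j)$.
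- The point $(j,-1)$ has mass $\lambda(1-u_j^2/2)$ and a uniformly random label.
- These points belong to group 0. All remaining mass, including group 1, lies on $\ominus$ with label $-1$.

Then $P_u\in\mathcal P(\mathcal H_d)$, and its mass function is continuously differentiable. Since $\lambda/128=32\varepsilon/d$, Lemma 4 applies. Fix the $u$ it provides.

The one-point score $\psi_j$ of $u_j$ does not depend on the label. It equals $2/u_j$ at $(j,+1)$, equals $-u_j/(1-u_j^2/2)$ at $(j,-1)$, and vanishes elsewhere. The scores have disjoint supports, $\mathbb E\psi_j=0$ and $\mathbb E\psi_j^2\le4\lambda$. By Cauchy–Schwarz and Pinsker's inequality,
$$\frac d2\le\sum_{i,j}\mathbb E[g_j\psi_j(V_i)]\le\sum_i\mathbb E\Big[\|P_{W|V_i}-P_W\|_1\sum_j|\psi_j(V_i)|\Big]\le\sqrt{8d\lambda}\sum_i\sqrt{I(W;V_i)}.$$
This is the first claim. Independence of the $V_i$ gives
$$I(W;V_J)\ge\sum_{i\in J}I(W;V_i)\ge\frac1{|J|}\Big(\sum_{i\in J}\sqrt{I(W;V_i)}\Big)^2.\tag{15}$$
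The case $J=[n]$ bounds $I(W;V^n)$. Jensen's inequality gives $\mathbb E\beta_J^2\ge(mp+2)^{-2}$ for $|J|=m$. Hence
$$B_m\ge\frac m{\sqrt2\,(mp+2)}\cdot\frac1n\sum_i\sqrt{I(W;V_i)},$$
which implies the last claim.

**(b)** Apply Lemma 3 along the diagonal. With $n-1$ or $n$ points, the excess risk averaged over $\tau$ is at most $d/(2n\theta)+\theta/2\le\varepsilon$. With $\mathcal G_i$ and $\rho^i$ as in C.3, (6) gives $\mathbb ED_i\le6\theta\varepsilon+\theta^2\le7d/n$. The bound on the gap follows from (4).

The variable $V_i$ is independent of $\mathcal G_i$, and $\mathcal G_i$ determines $V_1,\dots,V_{i-1}$. So the chain rule and (6) give
$$I(W;V^n)\le\sum_iI(W;V_i\mid\mathcal G_i)\le\sum_i\mathbb E\,\mathrm{KL}(P_{W|V_i,\mathcal G_i}\|\rho^i)\le14\theta d.\tag{16}$$
Finally, $\mathbb E\beta_{[n]}^2\le4/(np)^2$ by (8), which gives the bound on $B_n$. ∎

### C.5. Proof of Proposition 1

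Give each $(j,+1)$ mass $1/(2d)$, group 0 and label mean $\gamma u_j$, where $\gamma=512\varepsilon\le1/2$. Put the remaining mass on $\ominus$ with label $-1$. Lemma 4 applies, and we fix the resulting $u$.

Let $\phi(w_g,z)=g_j\gamma y/(1+\gamma u_jy)$ when $x=(j,+1)$, and $\phi=0$ otherwise. Then $|\phi|\le2\gamma$, $\mathbb E\phi(w,Z)=0$ for each fixed $w$, and $\sum_i\mathbb E\phi(W,Z_i)\ge d/2$. The difference $\Delta_i=\phi(W,Z_i^0)-\phi(W,Z_i^1)$ is a function of $(F_i,\tilde Z)$. Pinsker's inequality, applied given $\tilde Z$, yields
$$\mathbb E\phi(W,Z_i)=\mathbb E[(-1)^{R_i}\Delta_i]\le4\gamma\,\mathbb E\sqrt{2I_{\tilde Z}(F_i;R_i)}.$$
We have $\beta_J+\beta_J'\ge8/(m+4)$, and $I_{\tilde Z}(F_J;R_J)\ge\sum_{i\in J}I_{\tilde Z}(F_i;R_i)$. Arguing as in (15),
$$B_m^{\rm CMI}\ge\frac1n\sum_i\mathbb E\sqrt{I_{\tilde Z}(F_i;R_i)}\ge\frac{cd}{n\varepsilon}.\qquad∎$$

## D. Proof of Theorem 4

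**(a)** Put $\gamma=128000\,\varepsilon/p\le1/100$, and define $P_u$ as follows.

- Group 0 lies on $\ominus$ and has uniformly random labels.
- Stratum $(1,-1)$ has mass $p/3$, with weight $79d$ on $\ominus$ and weight $e^{-2\gamma u_j}$ on $(j,+1)$.
- Stratum $(1,+1)$ has mass $2p/3$, with weight $159d$ on $\oplus$ and weight $e^{-\gamma u_j}$ on $(j,+1)$.

The class shatters the points $(j,+1)$, so $P_u\in\mathcal P(\mathcal H_d)$.

The two normalizers satisfy $|Q_-/(80d)-1|\le\gamma/32$ and $|Q_+/(160d)-1|\le\gamma/128$. Hence $|\log(2Q_-/Q_+)|\le\gamma/16$. At $(j,+1)$, each label has joint probability at least $p/(250d)$, and the log-odds of a positive label are $\gamma u_j+\log(2Q_-/Q_+)$. If $|u_j|\ge1/8$, the Bayes label is therefore $\operatorname{sign}(u_j)$, and the two joint probabilities differ by at least $p\gamma/(4000d)=32\varepsilon/d$. So Lemma 4 applies.

Here $\ell_{\rm EO}=\hat\mu_{1,-1}+\hat\mu_{1,+1}$. Let $\xi_j^\pm$ be the centered count of $(j,+1)$ in stratum $(1,\pm1)$. The score of $u_j$ is $-\gamma(2\xi_j^-+\xi_j^+)$. Applying (11) to both strata at the $u$ from Lemma 4,
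$$\mathrm{gen}_{\rm EO}\ge-\frac3{4np}\sum_j\mathbb E[g_j(2\xi_j^-+\xi_j^+)]-\frac{23\sqrt d}{np}\ge\frac{3d}{8\gamma np}-\frac{23\sqrt d}{np}\ge\frac d{8\gamma np}.$$
The last expression equals $cd/(n\varepsilon)$.

**(b)** Take $\mathcal G_i=(S^{-i},\tau)$. By Lemma 2 and the triangle inequality, the norm in (3) is at most $4\theta$. Given a stratum of mass $q$ for $Z_i$, we have $k_i\sim\mathrm{Bin}(n-1,q)$. Summing (8) over the four strata gives $\mathbb E[1/(k_i+3)]\le4/n$. Hence $|\mathrm{gen}_{\rm EO}|\le16\theta$. ∎

For Remark 5, the argument of (16) with $Z_i$ in place of $V_i$ gives the usual stability estimate $I(W;S)\le4n\theta^2$. By (8), $\mathbb E\max_s(n_s+2)^{-2}\le36/(np)^2$. The quoted bound is thus at most $17\theta/p$.

## E. Proofs of the Results in Section 6

### E.1. Proof of Theorem 5

We use three standard facts about VC dimension at most $d$.

1. There are at most $e^{d_n}$ prediction patterns on $n$ points (Sauer's lemma).
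2. On $k$ points, the expected uniform deviation of empirical risks is at most $C\sqrt{d/k}$ (Vershynin, 2018, Theorem 8.3.23).
3. Any set $\mathcal A$ of patterns contains at most $d|\mathcal A|$ pairs at Hamming distance one (Haussler et al., 1994).

Enumerate $\mathcal H$. Let $\mathcal H_S$ contain, for each pattern on $S$, the first hypothesis that realizes it. The learner draws $W$ from the Gibbs distribution $\rho_S$ on $\mathcal H_S$, with $\tau_0=\tau_1=\tau=2d_n/(n\varepsilon)$. For a large constant in the hypothesis, $\tau\le1/2$ and $\tau^2\le d_n/n$.

**Accuracy.** On $k\in\{n-1,n\}$ points, the weights are proportional to $\exp(-2\alpha k\cdot\text{empirical risk})$, where $\alpha=\operatorname{artanh}\tau\ge\tau$. The Gibbs variational principle and facts 1 and 2 bound the expected excess risk by $d_n/(2\tau k)+C\sqrt{d/k}\le\varepsilon$.

**Influence of one point.** A hypothesis that is first for its pattern on $S^{-i}$ is also first for its pattern on $S$. So $\mathcal H_{S^{-i}}\subseteq\mathcal H_S$. Let $b_i=\rho_S(\mathcal H_S\setminus\mathcal H_{S^{-i}})$.

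Each $h$ counted by $b_i$ has an earlier partner $h'\in\mathcal H_S$ whose pattern differs from it exactly at $i$. A given pair arises from at most one $(h,i)$. Also $\rho_S(h)\le3\min\{\rho_S(h),\rho_S(h')\}$, because $\tau\le1/2$. Apply fact 3 to each level set $\{h:\rho_S(h)>z\}$ and integrate over $z$. This shows that the minima sum to at most $d$, so $\sum_ib_i\le3d$.

Conditioning $\rho_S$ on $\mathcal H_{S^{-i}}$ changes it by $2b_i$ in $\ell_1$. The conditioned distribution is the update of $\rho^i=\rho_{S^{-i}}$ described in Lemma 2. With $\mathcal G_i=S^{-i}$, we obtain
$$\frac1n\sum_i\mathbb ED_i\le\frac{6d}n+6\tau\varepsilon+\tau^2\le\frac{19d_n}n.$$
Now (4) proves the theorem if $np\ge1$. If $np<1$, it follows from $|\mathrm{gen}_{\rm DP}|\le1$. ∎

### E.2. Proof of Proposition 2

Let every label be $-1$, and put group 0 on $\ominus$. In group 1, give $(j,r)$ weight $e^{-\gamma ru_j}$, where $\gamma=384\varepsilon/p\le1/100$. The normalizer $Q$ is at most $3d$. The risk of $w_g$ exceeds the best risk in the class by
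$$\frac pQ\sum_j2\sinh(\gamma|u_j|)\,\frac{1-\operatorname{sign}(u_j)g_j}2.$$
For $|u_j|\ge1/8$, the coefficient is at least $p\gamma/(12d)=32\varepsilon/d$. So Lemma 4 applies, with excess risk measured against the class. The loss is $\hat\mu_1$, and the score of $u_j$ is $-\gamma(\xi_{j,+}-\xi_{j,-})$. At the $u$ from Lemma 4, (11) gives
$$np\,\mathrm{gen}_{\rm DP}\ge\frac d{4\gamma}-5\sqrt d\ge\frac d{8\gamma}.$$
Hence $\mathrm{gen}_{\rm DP}\ge cd/(n\varepsilon)$. ∎
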